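# QUADRATIC LOWER BOUNDS FOR EXACT SHRINKING HORIZON NEGOTIATION ON STARS WITH GENERIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how far step-size design can improve the shrinking horizon preference agreement algorithm of Zelazo, Bürger, and Allgöwer. The step-sizes may be arbitrary real numbers depending on the graph, the cost weights, and the horizon, but not on the initial data. On a star, $n$ identical agents can eliminate their predicted disagreement in two steps. We prove that for almost all cost weights and all sufficiently long horizons, every step-size rule needs at least $n(n-1)/2$ steps. The bound is sharp, since this many steps suffice on a nonempty open set of weights. We also prove a bound valid for every horizon and every tree of maximum degree $\Delta$: for almost all weights, exact agreement requires at least $\Delta^2/8-O(\Delta\log\Delta)$ nonzero step-sizes. The proofs specialize the agents' Riccati gains to a non-Archimedean field, where the steps can be charged to the leading minors of a Toeplitz matrix.

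**Key words.** distributed optimization, finite-time consensus, step-size rules, lower bounds, matrix products

**AMS subject classifications.** 93A14, 90C20, 15A24, 14Q20

## 1. Introduction.

Many coordination tasks in multiagent systems come with a deadline. For such tasks it matters whether a distributed algorithm can terminate exactly, and how many rounds of communication this takes.

For linear averaging on a fixed graph these questions are well understood. Taking the reciprocals of the nonzero Laplacian eigenvalues as step-sizes gives exact consensus among $n$ agents in at most $n-1$ steps [7, 6]. The number of distinct nonzero eigenvalues is the minimum for scalar step-sizes [10]. When every edge weight may be redesigned at every step, the diameter suffices on trees, although not on all graphs [6].

Zelazo, Bürger, and Allgöwer [11] considered agents that move while they negotiate. In their *shrinking horizon preference agreement* (SHPA) algorithm, each agent repeatedly solves a linear quadratic problem over the remaining time, and a dual update steers the predicted terminal states together. They give a horizon that is sufficient for approximate agreement, and conditions under which no step-size makes the multiplier error decrease at every step. Connectivity constraints were added in [1]. These results do not say how long exact agreement must take under the best step-size rule.

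The difficulty is that the algorithm is driven by weighted edge Laplacians that change with time and in general do not commute. The first-order sensitivity of Chebyshev step-sizes to changing matrices is studied in [8]. For exact termination, the closest result is geometric. Pepin Lehalleur and Rimányi [9] compute the codimension of the set of matrix tuples with zero product, which is $m(m+1)/2$ for long tuples of $m\times m$ matrices. This suggests a quadratic number of step-sizes when all the matrices are independent and generic. It gives no bound for the SHPA algorithm, whose entire matrix sequence depends on only $2n$ numbers.

The main contribution of this paper is to prove the quadratic bound for that sequence. On a star with generic weights and a sufficiently long horizon, the negotiation takes at least $n(n-1)/2$ steps, and this number cannot be increased. Thus an arbitrarily small perturbation of identical weights can raise the negotiation time from two steps to a quadratic number, on a graph of diameter two. A second bound, quadratic in the maximum degree, holds for generic weights on every tree and for every horizon. We are not aware of an earlier superlinear lower bound for exact termination of this algorithm.

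The counting strategy is borrowed from degeneration proofs of the Brill–Noether theorem [5, 3], in which each link of a chain has one parameter and can meet only one condition. We combine it with a standard invariant cone argument. The second bound also uses a gap argument of the kind familiar from the study of zeros of linear recurrences [2]. The required versions are proved below.

Section 2 formulates the problem, and section 3 states the results. The lower bounds are proved in section 4. Section 5 gives examples, and section 6 discusses what remains open. Two auxiliary proofs are deferred to the appendices.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb 1$ is the all-ones vector, and $e_k$ is the $k$th coordinate vector. The leading $k\times k$ block of $M$ is $M^{[k]}$. The $m\times m$ shift $S$ is given by $Se_k=e_{k+1}$ for $k<m$ and $Se_m=0$. The communication graph is a tree on $n\ge2$ nodes with incidence matrix $E\in\mathbb R^{n\times(n-1)}$. The row of $E$ belonging to node $i$ is $E_i'$.

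## 2. The exact negotiation problem.

Agent $i$ has dynamics $x_i(t+1)=x_i(t)+u_i(t)$, a preferred state $\xi_i$, and cost

$$\frac12\sum_{t=0}^{T-1}\left(q_i(x_i(t+1)-\xi_i)^2+r_iu_i(t)^2\right),\qquad q_i,r_i>0 .$$

The team must satisfy $E'x(T)=0$ at the horizon $T$.

**2.1. The SHPA algorithm.** At time $t$, agent $i$ minimizes its remaining cost plus the term $[E\mu(t)]_i\,x_i(T)$ and applies the first control of the minimizer. Let $\hat{\mathbf x}^t(T)$ collect the planned terminal states, and let $\mathbf e(t)=E'\hat{\mathbf x}^t(T)$ be the *predicted disagreement*. The multiplier is updated by $\mu(t+1)=\mu(t)+\alpha(t)\mathbf e(t)$.

By [11, Theorems 3.1 and 4.6], $E'x(T)=\mathbf e(T-1)$ and

$$\mathbf e(t+1)=\bigl(I-\alpha(t)L(T-t-1)\bigr)\mathbf e(t),\qquad L(s)=\sum_i d_i(s)E_iE_i' . \tag{2.1}$$

Here $d_i(s)=P_i(s)/q_i$, and the Riccati gains satisfy

$$P_i(1)=\frac{q_i}{q_i+r_i},\qquad P_i(s+1)=\frac{q_i+r_iP_i(s)}{q_i+r_i+r_iP_i(s)} . \tag{2.2}$$

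The vector $\mathbf e(0)$ takes every value in $\mathbb R^{n-1}$ as the initial data vary [11, (3.8)]. For $K\le T-1$ we write $\mathbf e(K)=\Phi(K)\mathbf e(0)$, where

$$\Phi(K)=\bigl(I-\alpha(K-1)L(T-K)\bigr)\cdots\bigl(I-\alpha(0)L(T-1)\bigr).$$

DEFINITION 2.1. *A* step-size rule *is a real sequence $\alpha(0),\dots,\alpha(T-2)$. It may depend on the graph, the weights, and $T$, but not on $x(0)$, $\xi$, or $\mu(0)$. It is* exact *if $\Phi(T-1)=0$.*

*The* negotiation time *$K^*(T)$ is the least $K$ such that $\Phi(K)=0$ for some rule. The* exchange number *$N^*(T)$ is the least number of nonzero step-sizes in an exact rule. Both are infinite if no exact rule exists.*

A step with $\alpha(t)=0$ needs no communication, so $N^*$ counts communication rounds. Clearly $N^*(T)\le K^*(T)$, and an exact rule requires $T\ge N^*(T)+1$.

**2.2. Generic weights.** Define $\rho_i\in(0,1)$ and $c_i>0$ by

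$$\rho_i+\rho_i^{-1}=2+q_i/r_i,\qquad c_i=(1-\rho_i)/q_i .$$

The recursion (2.2) reads $1-P_i(s+1)=(\rho_i+\rho_i^{-1}-1+P_i(s))^{-1}$. Induction gives $1-P_i(s)=(\rho_i+\rho_i^{2s})/(1+\rho_i^{2s+1})$, and hence

$$d_i(s)=c_if_s(\rho_i),\qquad f_s(\rho)=\frac{1-\rho^{2s}}{1+\rho^{2s+1}}=1-\frac{\rho^{2s}(1+\rho)}{1+\rho^{2s+1}} . \tag{2.3}$$

We call the weights *generic* if the $2n$ numbers $q_i,r_i$ are algebraically independent over $\mathbb Q$. This is equivalent to algebraic independence of the $c_i,\rho_i$. Generic weights form a set of full Lebesgue measure.

If all ratios $q_i/r_i$ are equal, the $L(s)$ are multiples of one matrix. The reciprocal eigenvalue rule then gives $K^*(T)\le n-1$ for $T\ge n$.

On a star we label the hub $0$ and the leaves $1,\dots,n-1$, and orient all edges toward the hub. Then

$$L(s)=\operatorname{diag}\bigl(d_1(s),\dots,d_{n-1}(s)\bigr)+d_0(s)\mathbb 1\mathbb 1'. \tag{2.4}$$

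For identical agents this is a multiple of $I+\mathbb 1\mathbb 1'$, so $K^*(T)\le2$ for $T\ge3$.

## 3. Lower bounds for exact negotiation.

The first result shows that generic agents behave very differently from identical ones.

THEOREM 3.1. *For each $n$ there is a number $T_0(n)$ such that, on the star with $n$ nodes, for all generic weights and all $T\ge T_0(n)$,*

$$K^*(T)\ge \frac{n(n-1)}2 .$$

*Moreover, for $K<n(n-1)/2$, the infimum of $\|\Phi(K)\|$ over all step-size rules is positive.*

The bound cannot be raised, even by one step.

PROPOSITION 3.2. *On the star with $n$ nodes there is a nonempty open set of weights on which $K^*(T)\le n(n-1)/2$ for every $T>n(n-1)/2$. Positive step-sizes suffice.*

The proof is given in Appendix A. For generic weights in this open set and $T\ge T_0(n)$, the negotiation time is therefore exactly $n(n-1)/2$.

Theorem 3.1 leaves open whether a short horizon could help, or whether a few well-timed exchanges could suffice. The next result covers both possibilities and applies to every tree.

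THEOREM 3.3. *Consider a tree of maximum degree $\Delta$ with generic weights, and any horizon $T\ge2$.*

(i) *For every set $J\subseteq\{2,\dots,\Delta+1\}$ of pairwise coprime integers, $N^*(T)\ge\sum_{j\in J}(j-1)$.*

(ii) *$N^*(T)\ge \Delta^2/8-C_0\Delta\ln(2\Delta)$, where $C_0$ is an absolute constant.*

*Moreover, $\|\Phi(T-1)\|$ is bounded away from zero over all rules whose number of nonzero step-sizes is below one of these bounds.*

Applying the last statement to finitely many horizons gives a necessary condition to set beside the sufficient horizon of [11, Corollary 4.9].

COROLLARY 3.4. *Fix a tree and generic weights, and let $B$ be either bound in Theorem 3.3. There is a $\delta>0$, depending on the tree and the weights, such that any rule guaranteeing $\|E'x(T)\|\le\delta\|\mathbf e(0)\|$ for all initial data has $T\ge B+1$.*

## 4. Degeneration and counting analysis.

Call a sequence of square matrices $L_1,\dots,L_N$ over a field *annihilable* if

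$$(a_NI+b_NL_N)\cdots(a_1I+b_1L_1)=0 \tag{4.1}$$

for some pairs $(a_j,b_j)\ne(0,0)$. This property is preserved by a common similarity and by restriction to a common invariant subspace. It is also preserved when any $L_j$ is replaced by $aI+bL_j$ with $b\ne0$.

We work in the algebraically closed field $\mathbb F$ of complex Puiseux series in a variable $\varepsilon$. A series with leading exponent $p$ has absolute value $2^{-p}$. Thus $|x+y|\le\max(|x|,|y|)$, with equality when $|x|\neq|y|$. For vectors and matrices, $|\cdot|$ is the largest absolute value of an entry.

In formulas over $\mathbb F$, $x=O(\tau)$ means $|x|\le|\tau|$, and $x=o(\tau)$ means $|x|<|\tau|$. Let $\mathcal O=\{x:|x|\le1\}$. The *residue* $\bar x\in\mathbb C$ of $x\in\mathcal O$ is its constant term.

The first lemma allows us to test annihilability at a single parameter value in $\mathbb F$, which need not have any physical meaning.

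LEMMA 4.1. *Let the entries of $L_1(u),\dots,L_N(u)$ be quotients of polynomials over $\mathbb Q$ in $u=(u_1,\dots,u_p)$. Suppose that at some $u^\circ\in\mathbb F^p$ no denominator vanishes and the sequence is not annihilable. Then there is a nonzero $\Omega\in\mathbb Q[u]$ such that every real $u$ with $\Omega(u)\ne0$ satisfies*

$$\inf_{\alpha\in\mathbb R^N}\bigl\|(I-\alpha_NL_N(u))\cdots(I-\alpha_1L_1(u))\bigr\|>0 .$$

*Proof.* Multiply each $L_j$ by its denominators. Then (4.1) is a polynomial system over $\mathbb Q$, homogeneous in each pair $(a_j,b_j)$. We use the main theorem of elimination theory [4, Chapter 14]. It provides polynomials in $\mathbb Q[u]$ whose common zeros, in any algebraically closed extension of $\mathbb Q$, are exactly the parameters for which the system has a solution in $(\mathbb P^1)^N$.

One of these polynomials is nonzero at $u^\circ$. Let $\Omega$ be its product with the denominators. If $\Omega(u)\ne0$, the norm of the product in (4.1) has a positive minimum over real unit pairs, by compactness. Each pair $(1,-\alpha_j)$ has length at least one, which gives the claim. □

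The second lemma is the source of the quadratic count. Under a sufficiently strong change of scale between steps, the leading block of size $k$ must be nearly singular at least $k$ times. For $\tau\neq0$, put $\Gamma(\tau)=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$.

LEMMA 4.2. *Let $0<\sigma\le1$, $\mathcal K\subseteq\{1,\dots,m\}$, $H_1,\dots,H_N\in\mathcal O^{m\times m}$, and $\tau_1,\dots,\tau_N\in\mathbb F\setminus\{0\}$. Assume the following.*

(a) *Each $\bar H_j$ has ones on the superdiagonal and zeros above it.*

(b) *$|\tau_j/\tau_{j+1}|<\sigma^2$ for $j<N$.*

(c) *For each $j$ and each $\beta\in\mathcal O$, at most one $k\in\mathcal K$ satisfies $|\det(\beta I-H_j^{[k]})|<\sigma$.*

*If the sequence $\Gamma(\tau_j)H_j\Gamma(\tau_j)^{-1}$ is annihilable, then $N\ge\sum_{k\in\mathcal K}k$.*

*Proof.* Scale the pairs so that $\max(|a_j|,|b_j|)=1$. With $M_j=a_jI+b_jH_j$ and $D_j=\Gamma(\tau_j/\tau_{j+1})$, we have

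$$M_ND_{N-1}M_{N-1}\cdots D_1M_1=0. \tag{4.2}$$

Say that step $j$ is *charged to $k$* if $|\det M_j^{[k]}|<\sigma$. A charged step has $|b_j|=1$, since otherwise $\bar M_j$ is a nonzero multiple of $I$. By (c), each step is charged to at most one element of $\mathcal K$. It remains to show that at least $k$ steps are charged to each $k$.

Fix $k$, and split each vector as $x=(x^+,x^-)$, where $x^+$ consists of the first $k$ coordinates. Call a subspace *narrow* if all its nonzero vectors satisfy $|x^-|<\sigma|x^+|$. The space $V_1=\operatorname{span}(e_1,\dots,e_k)$ is narrow. Given a narrow space $V_j$, let $W_j=V_j\cap\{x_1=0\}$ if step $j$ is charged to $k$, and let $W_j=V_j$ otherwise. We claim that

$$|M_j^{[k]}x^+|\ge\sigma|x^+|\qquad\text{for }x\in W_j. \tag{4.3}$$

For an uncharged step this follows from the adjugate formula. For a charged step with $k=1$ we have $x^+=0$. For a charged step with $k>1$, consider rows $1,\dots,k-1$ and columns $2,\dots,k$ of $M_j$. By (a), the residue of this submatrix is triangular with diagonal entries $\bar b_j\ne0$. The submatrix is therefore invertible over $\mathcal O$, and (4.3) follows from $x_1=0$.

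Let $0\neq x\in W_j$ and $y=M_jx$. The contribution of $x^-$ to $y^+$ has absolute value less than $\sigma|x^+|$. Hence

$$|y^+|\ge\sigma|x^+|,\qquad |y^-|\le|x^+| .$$

In particular, $M_j$ is injective on $W_j$. Furthermore,

$$\frac{|(D_jy)^-|}{|(D_jy)^+|}\le\left|\frac{\tau_j}{\tau_{j+1}}\right|\frac{|y^-|}{|y^+|}<\sigma .$$

Thus $V_{j+1}=D_jM_jW_j$ is narrow and has the same dimension as $W_j$. The dimension drops only at charged steps, and then by at most one. If fewer than $k$ steps were charged, $M_NW_N$ would be nonzero, contradicting (4.2). □

We next produce this structure from matrices of the form (2.4). Call a rational function *admissible* if it is a quotient of polynomials over $\mathcal O$ whose denominator has a constant term of absolute value one.

LEMMA 4.3. *Let $w\in\mathbb R^m$ have positive entries. There are invertible complex matrices $Y=\operatorname{diag}(y_1,\dots,y_m)$ and $W$ such that, for every admissible $\chi$ and every $\tau$ with $0<|\tau|<1$,*

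$$Y^{-1}-ww'+\tau\chi(\tau Y)=\tau\,W\,\Gamma(\tau)H\Gamma(\tau)^{-1}W^{-1},\qquad H=S'+\chi(S)+O(\tau).$$

*Proof.* The $m$ homogeneous equations

$$\sum_i w_i^2y_i=y_0,\qquad \sum_iw_i^2y_i^k=0\quad(2\le k\le m)$$

have a nonzero solution $(y_0,\dots,y_m)\in\mathbb C^{m+1}$. Let $p\geq1$ be the number of distinct nonzero values among $y_1,\dots,y_m$. Each value carries a positive total weight. If $p<m$, the equations for $k=2,\dots,p+1$ contradict the invertibility of a Vandermonde matrix. So $y_1,\dots,y_m$ are distinct and nonzero. The same argument with $k=1,\dots,m$ shows that $y_0\ne0$, and we scale so that $y_0=1$.

The matrix $W=[\,Yw\ \ Y^2w\ \cdots\ Y^mw\,]$ is invertible. The matrix $Y^{-1}-ww'$ sends $Yw$ to zero and sends $Y^kw$ to $Y^{k-1}w$ for $2\le k\le m$. Consequently,

$$W^{-1}(Y^{-1}-ww')W=S',\qquad W^{-1}YW=S+ve_m'$$

for some $v\in\mathbb C^m$. With $\Gamma=\Gamma(\tau)$, we have

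$$\Gamma^{-1}S'\Gamma=\tau S',\qquad \Gamma^{-1}\tau(S+ve_m')\Gamma=S+O(\tau).$$

The denominator of $\chi$, evaluated at $S$, is invertible over $\mathcal O$. Hence $\chi(S+O(\tau))=\chi(S)+O(\tau)$, which completes the proof. □

The matrices $H$ of Lemma 4.3 always satisfy condition (a). For Theorem 3.1 their residue will be $S+S'$, whose leading blocks share many eigenvalues. A first-order term separates them.

LEMMA 4.4. *Let $H=S+S'-\varepsilon S^2+O(\varepsilon^2)$ and $\beta\in\mathcal O$. At most one $k\in\{1,\dots,m\}$ satisfies $|\det(\beta I-H^{[k]})|<|\varepsilon|$.*

*Proof.* Write

$$\det(\beta I-H^{[k]})=U_k(\beta)+\varepsilon V_k(\beta)+O(\varepsilon^2),$$

where $U_k,V_k$ are integer polynomials. The polynomial $U_k$ is the characteristic polynomial of $(S+S')^{[k]}$. Its zeros are simple and equal $2\cos\theta$, where $\theta=p\pi/(k+1)$ and $1\le p\le k$. The corresponding eigenvector has entries $x_l=\sin l\theta$.

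If the determinant is $o(\varepsilon)$, then $\bar\beta=2\cos\theta$ is one of these zeros. Expanding around it gives

$$\beta=\bar\beta+\nu\varepsilon+o(\varepsilon),\qquad \nu=-V_k(\bar\beta)\Big/\frac{dU_k}{d\beta}(\bar\beta).$$

This $\nu$ is the first-order perturbation of a simple eigenvalue, so $\nu=-x'(S^2)^{[k]}x/x'x$. We have $x'x=(k+1)/2$ and

$$\sum_{l=0}^{k}\sin l\theta\,\sin(l+2)\theta=\frac{k+1}{2}\cos2\theta .$$

The terms $l=0$ and $l=k-1$ vanish, and the term $l=k$ equals $-\sin^2\theta$. The remaining terms sum to $x'(S^2)^{[k]}x$. Therefore

$$\beta=2\cos\theta-\varepsilon\left(\cos2\theta+\frac{2\sin^2\theta}{k+1}\right)+o(\varepsilon).$$

The constant term of $\beta$ determines $\theta\in(0,\pi)$. The coefficient of $\varepsilon$ then determines $k$. □

*Proof of Theorem* 3.1. The case $n=2$ is trivial. Let $m=n-1\geq2$ and $K=m(m+1)/2-1$. Since step-sizes may be zero, it suffices to treat this value of $K$.

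Introduce new variables $z_0,\dots,z_m$. For $j=1,\dots,K$, let $L_j(c,\rho,z)$ be the matrix (2.4) with

$$d_i=c_i\,\frac{1-z_i\rho_i^{-2j}}{1+z_i\rho_i^{1-2j}} .$$

When $z_i=\rho_i^{2T}$, this is $L(T-j)$, the matrix used in the $j$th step.

Take $Y$ from Lemma 4.3 with $w=\mathbb 1$. Set every $\rho_i$ equal to $\varepsilon^2$, and put

$$c_0=-1,\quad z_0=0,\qquad c_i=1/y_i,\quad z_i=\varepsilon^{4K+4}y_i\quad(1\le i\le m).$$

Let $\tau_j=\varepsilon^{4(K-j)+5}$. Then $d_0=-1$, and for $i\ge1$,

$$d_i=\frac1{y_i}\cdot\frac{1-\tau_jy_i/\varepsilon}{1+\varepsilon\tau_jy_i}=\frac1{y_i}-(\varepsilon+\varepsilon^{-1})\tau_j+\tau_j\chi(\tau_jy_i),\qquad \chi(X)=\frac{(1+\varepsilon^2)X}{1+\varepsilon X}.$$

Up to a multiple of $I$, the matrix $L_j$ therefore has the form in Lemma 4.3, with

$$H_j=S+S'-\varepsilon S^2+O(\varepsilon^2).$$

Apply Lemma 4.2 with $\sigma=|\varepsilon|$ and $\mathcal K=\{1,\dots,m\}$. Condition (b) holds because $\tau_j/\tau_{j+1}=\varepsilon^4$, and condition (c) is Lemma 4.4. Since $K<1+\dots+m$, the specialized sequence is not annihilable.

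Lemma 4.1 now gives a nonzero polynomial $\Omega(c,\rho,z)$ that depends only on $n$. Choose $T_0(n)$ larger than both $K+1$ and $\deg\Omega$. For $T\ge T_0(n)$, the substitution $z_i=\rho_i^{2T}$ sends distinct monomials of $\Omega$ to distinct monomials. The result is a nonzero polynomial over $\mathbb Q$ in $(c,\rho)$, so it does not vanish at generic weights. Lemma 4.1 yields $\inf\|\Phi(K)\|>0$. □

For a short horizon we cannot treat $\rho_i^{2T}$ as a free variable, and a different specialization is needed. It leads to the matrices $S'+S^{\ell-1}$ with $\ell\in\{2,3\}$. Their leading characteristic polynomials satisfy

$$p_k(\beta)=\beta p_{k-1}(\beta)-p_{k-\ell}(\beta),\qquad p_0=1,\qquad p_k=0\ \text{ for }k<0. \tag{4.4}$$

LEMMA 4.5. *Let $\ell=3$, and let $k$ be a positive multiple of $3$. If $k<l<2k-82\ln(2k^2)$, then $p_k$ and $p_l$ have no common zero.*

The proof is given in Appendix B.

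*Proof of Theorem* 3.3. Label a node of maximum degree $0$ and its neighbors $1,\dots,\Delta$. Let $g_i$ be the degree of node $i$. No two of these neighbors are adjacent, so the vectors $-E_i/\sqrt{g_i}$, $1\le i\le\Delta$, are orthonormal. Their inner products with $E_0$ are $1/\sqrt{g_i}$. If $E_0$ is not in their span, add the unit vector along its orthogonal component.

We obtain $m\in\{\Delta,\Delta+1\}$ orthonormal vectors, in terms of which $E_0$ has a positive coordinate vector $w$. Set $c_i=0$ for all nodes other than $0,\dots,\Delta$. The span of these vectors is then invariant, and $L(s)$ acts on it as

$$\operatorname{diag}\bigl(g_1d_1(s),\dots,g_\Delta d_\Delta(s),0\bigr)+d_0(s)ww', \tag{4.5}$$

where the final zero is present only if $m=\Delta+1$.

Take $Y$ from Lemma 4.3, put $\gamma=-1/y_m$, and fix $\ell\in\{2,3\}$. Specialize

$$c_0=-1,\qquad c_i=\frac{y_i^{-1}+\gamma}{g_i},\quad \rho_i=\varepsilon\bigl(1+\varepsilon^{4T}y_i^{\ell-1}\bigr)\quad(1\le i\le\Delta),$$

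and set all other $\rho_i$ equal to $\varepsilon$. The last expression in (2.3) shows that

$$\frac{f_s(\varepsilon(1+X))}{f_s(\varepsilon)}=1+\varepsilon^{2s}XG_s(X),$$

where $G_s$ is admissible and $G_s(0)=-2s+o(1)$. The identity $y_m^{-1}+\gamma=0$ accounts for the possible final zero in (4.5). Hence (4.5), divided by $f_s(\varepsilon)$, equals

$$\gamma I+Y^{-1}-ww'+\varepsilon^{2s+4T}\,Y^{\ell-2}(I+\gamma Y)\,G_s(\varepsilon^{4T}Y^{\ell-1}).$$

Choose $\tau=\tau(s)$ with $\tau^\ell=\gamma\varepsilon^{2s+4T}G_s(0)$. The last term above is then $\tau\chi_s(\tau Y)$, where

$$\chi_s(X)=X^{\ell-2}\left(X+\frac\tau\gamma\right)\frac{G_s(\kappa X^{\ell-1})}{G_s(0)},\qquad \kappa=\varepsilon^{4T}\tau^{1-\ell}.$$

For $s<T$ and $\ell\le3$ we have $(\ell-1)(2s+4T)/\ell<4T$, so $|\kappa|<1$. Thus $\chi_s$ is admissible, and Lemma 4.3 gives a matrix $H$ with residue $S'+S^{\ell-1}$. Moreover, $|\tau(s)|$ increases strictly with time, because $s$ decreases.

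Let $\mathcal K\subseteq\{1,\dots,\Delta\}$ be such that the polynomials $p_k$, $k\in\mathcal K$, are pairwise coprime. Lemma 4.2 with $\sigma=1$ applies to every subsequence of the specialized sequence $L(T-1),\dots,L(1)$. It shows that no subsequence with fewer than $\sum_{k\in\mathcal K}k$ terms is annihilable. Apply Lemma 4.1 to each of these finitely many subsequences. For generic weights, $\|\Phi(T-1)\|$ is then bounded away from zero over all rules with fewer than $\sum_{k\in\mathcal K}k$ nonzero step-sizes.

For (i), take $\ell=2$ and $\mathcal K=\{j-1:j\in J\}$. The zeros of $p_{j-1}$ are $2\cos(i\pi/j)$, $0<i<j$, so coprime values of $j$ give coprime polynomials.

For (ii), take $\ell=3$, and let $\mathcal K$ consist of the multiples of $3$ in

$$\bigl(\Delta/2+41\ln(2\Delta^2),\ \Delta\bigr].$$

Any two elements satisfy the hypothesis of Lemma 4.5. The multiples of $3$ in $(\Delta/2,\Delta]$ sum to $\Delta^2/8+O(\Delta)$. Only $O(\ln(2\Delta))$ of them are omitted from $\mathcal K$, and each is at most $\Delta$. □

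## 5. Examples.

For three agents the count can be checked directly. Suppose $T\ge4$ and $\Phi(2)=0$. Neither factor is zero, because the matrices (2.4) are not diagonal. Both step-sizes must therefore be nonzero. Two symmetric matrices with zero product commute, so $L(T-1)$ and $L(T-2)$ commute. By (2.4), this means that

$$\frac{d_1(s)-d_2(s)}{d_0(s)}$$

takes the same value at $s=T-1$ and $s=T-2$, which fails for generic weights.

Three steps do suffice. Choose the first factor to have image spanned by an eigenvector $x$ of $L(T-1)$. Choose an eigenvector $y$ of $L(T-3)$ with $y'L(T-2)x\ne0$, and make the third factor a multiple of $yy'$. Then

$$\alpha(1)=\frac{y'x}{y'L(T-2)x}$$

gives $\Phi(3)=0$. Two steps remove the two modes, and one more aligns them. This matches the general count: with $m=n-1$ modes, $n(n-1)/2=m+\binom m2$ is one step per mode plus one per pair of modes.

Part (ii) of Theorem 3.3 is informative only for large degrees, but part (i) applies to small networks. For $\Delta=10$, the set $J=\{5,7,8,9,11\}$ gives $N^*\ge35$. At the horizon $T=30$ used in the simulations of [11], no tree with a node of degree ten admits an exact rule for generic weights. On a star of twenty agents, $J=\{7,11,13,15,16,17,19\}$ gives $N^*\ge91$, whereas identical agents need two exchanges.

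## 6. Concluding remarks.

This work identified a limit on step-size design for the SHPA algorithm. When the agents share the ratio of state weight to control weight, exact negotiation takes at most $n-1$ steps. For generic weights on a star it takes quadratically many exchanges at every horizon. For long horizons, the sharp lower bound on the negotiation time is $n(n-1)/2$. The obstruction comes from the different Riccati transients of the agents, and it persists even when the designer knows all the weights.

The bounds concern scalar step-sizes chosen independently of the initial data. They do not apply to line searches, edge-dependent step-sizes, or updates with memory. We have not estimated $T_0(n)$ or the tolerance $\delta$ in Corollary 3.4. It remains open whether the constant $1/8$ can be raised to $1/2$ for all horizons, and whether a bound quadratic in $n$ holds on trees of bounded degree.

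## Appendix A. Proof of Proposition 3.2.

Let $m=n-1$ and $N=m(m+1)/2$. Fix a positive vector $c^*$ whose leaf entries are distinct. We show that, for small $\eta>0$, the open set

$$\|c-c^*\|<\eta,\qquad 0<\rho_0<\eta,\qquad 0<\rho_i<\eta\rho_0\quad(i\ge1)$$

has the required property. If not, there is a sequence of counterexamples $(c,\rho,T)$ with $T>N$ and $\eta\to0$. All limits in this appendix are taken along that sequence. After transposing $\Phi(N)$, we may apply the factors in the order $s=T-N,\dots,T-1$.

Let $L_\infty=\operatorname{diag}(c_1,\dots,c_m)+c_0\mathbb 1\mathbb 1'$. At $c=c^*$, an eigenvector orthogonal to $\mathbb 1$ would be an eigenvector of the diagonal part, and hence a multiple of a coordinate vector. This is impossible. It follows also that the eigenvalues $0<\lambda_1<\dots<\lambda_m$ at $c^*$ are simple.

Pass to a subsequence along which orthonormal eigenbases of $L_\infty$ converge. In these bases, (2.3) gives, uniformly in $s\ge1$,

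$$L(s)=\Lambda-h_s\bigl(vv'+o(1)\bigr),\qquad h_s=c_0\rho_0^{2s}.$$

Here $\Lambda$ is diagonal and tends to $\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and $v$ has no zero entry. Also $h_s\to0$ and $h_{s+1}/h_s\to0$.

*The schedule.* Divide the steps into rounds $k=1,\dots,m$, where round $k$ has steps $j=1,\dots,k$. Give each coordinate a scale $\sigma_i$, initially one. At step $j$ of a round, apply $L(s)-\beta I$, with $\beta$ chosen so that the $(j,j)$ entry is $u_jh_s/\sigma_j$. Then reset $\sigma_j$ to $h_s$. The real parameters $u_1,\dots,u_k$ are chosen anew in each round.

Before each step, $h_s/\sigma_i\to0$ for all $i$. For bounded $u_j$ we therefore have $\beta\to\lambda_j$, and the step-size $1/\beta$ is eventually positive. In the scaled coordinates $\zeta_i=x_i/\sigma_i$, step $j$ of round $k$ converges, uniformly for bounded $u_j$, to

$$\zeta_i\mapsto(\lambda_i-\lambda_j)\zeta_i\quad(i\ne j),\qquad \zeta_j\mapsto u_j\zeta_j-v_j\sum_{i\ge k,\ i\ne j}v_i\zeta_i . \tag{A.1}$$

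*A class of functions.* Let $\mathcal C_k$ consist of the nonempty sums, with positive coefficients, of nonempty products of the functions $(\lambda-\lambda_l)^{-1}$, $l\le k$. Its members are positive for $\lambda>\lambda_k$. The operator

$$(\mathcal D\varphi)(\lambda)=\frac{\varphi(\lambda_k)-\varphi(\lambda)}{\lambda-\lambda_k}$$

maps $\mathcal C_{k-1}$ into itself. Indeed, it multiplies $(\lambda-\lambda_l)^{-1}$ by $(\lambda_k-\lambda_l)^{-1}>0$, and $\mathcal D(\varphi\psi)=\varphi(\lambda_k)\mathcal D\psi+\psi\,\mathcal D\varphi$.

*The induction.* We claim that the parameters can be chosen so that the image of the product after round $k$ is

$$\Bigl\{\zeta:\ \zeta_j=\sum_{i>k}\bigl(a_jv_i\psi_j(\lambda_i)+o(1)\bigr)\zeta_i\ \text{ for }j\le k\Bigr\},\qquad a_j\ne0,\quad\psi_j\in\mathcal C_k. \tag{A.2}$$

For $k=0$ this is the whole space. Assume the claim for $k-1$, and parameterize that image by $\zeta_k,\dots,\zeta_m$. Applying round $k$ gives a matrix $Z(u)$ with columns indexed by $k,\dots,m$. Put $\pi_j(\lambda)=\prod_{l<j}(\lambda-\lambda_l)$. By (A.1), the limit of $Z(u)$ has the following rows.

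- Row $i>k$ has the single nonzero entry $\pi_{k+1}(\lambda_i)$, in column $i$.
- Row $k$ has the entry $u_k\pi_k(\lambda_k)$ in column $k$, and $-v_kv_i\pi_k(\lambda_i)$ in column $i>k$.
- Up to a nonzero constant factor, row $j<k$ has the entries
$$v_i\bigl(u_j\pi_j(\lambda_j)a_j\psi_j(\lambda_i)-v_j\pi_j(\lambda_i)\bigr),\qquad i\ge k .$$

The block with row and column indices greater than $k$ is thus eventually invertible on any bounded set of parameters. Its Schur complement $F(u)\in\mathbb R^k$ is continuous. It converges, uniformly on bounded sets, to the first $k$ entries of the limiting column $k$.

The $j$th of these entries is an affine function of $u_j$ alone. Its slope is nonzero, since $\psi_j(\lambda_k)>0$ for $j<k$. The limit of $F$ is therefore an invertible affine map, with a unique zero $u^*$. By Brouwer's fixed point theorem, $F$ eventually has zeros tending to $u^*$.

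At such a zero, $Z$ has rank $m-k$, and its image is a graph over the coordinates $i>k$. Substituting $u^*$ into the rows above and dividing column $i$ by $\pi_{k+1}(\lambda_i)$ gives (A.2), with

$$\psi_k^{\rm new}=\frac1{\lambda-\lambda_k},\qquad \psi_j^{\rm new}=\mathcal D\!\left(\frac{\psi_j}{\pi_j}\right)\prod_{l=j}^{k-1}\frac1{\lambda-\lambda_l}\quad(j<k).$$

These functions lie in $\mathcal C_k$, which completes the induction.

For $k=m$ the space (A.2) is zero. Hence $\Phi(N)=0$ with positive step-sizes for all sufficiently late members of the sequence, a contradiction. □

## Appendix B. Proof of Lemma 4.5.

For $\beta\in\mathbb C$, let $R$ be the spectral radius of

$$C=\begin{bmatrix}\beta&0&-1\\1&0&0\\0&1&0\end{bmatrix}.$$

The eigenvalues $\omega_1,\omega_2,\omega_3$ are the roots of $\omega^3-\beta\omega^2+1$. They satisfy $\sum\omega_i=\beta$, $\sum\omega_i^{-1}=0$, and $\prod|\omega_i|=1$. In particular, $R\ge1$ and $R^{-2}\le|\omega_i|\le R$. Taking the complex conjugate of the second identity gives $\beta=\sum\omega_i(1-|\omega_i|^{-2})$. Hence

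$$|\beta|\le\min\{3(R^2-R^{-2}),\,3R\}\le\tfrac23R^{33}. \tag{B.1}$$

For the last inequality, use the first term when $R\le1.05$ and the second otherwise.

Now let $\beta$ be a common zero of $p_k$ and $p_l$, and put $d=l-k$, so that $1\le d<k$. Since $3$ divides $k$, the monic integer polynomial $p_k$ has constant term $\pm1$. Thus $\beta$ is an algebraic unit, and the geometric mean of $|\beta|$ over the complex embeddings of $\mathbb Q(\beta)$ is one. By (B.1), the geometric mean of $R$ is at least $(3/2)^{1/33}$.

The recursion (4.4) gives

$$C^ke_1=(0,a,b)',\qquad e_1'C^d=(p_d,\,-p_{d-2},\,-p_{d-1}),$$

where $a=p_{k-1}$, $b=p_{k-2}$, and all polynomials are evaluated at $\beta$. The equation $p_l=0$ becomes $ap_{d-2}+bp_{d-1}=0$.

Since $\det C=-1$, the first row of $C^{-k}$ provides $u,v\in\mathbb Z[\beta]$ with $ua+vb=1$. The algebraic integer $\kappa=vp_{d-2}-up_{d-1}$ then satisfies

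$$\kappa a=-p_{d-1},\qquad \kappa b=p_{d-2}. \tag{B.2}$$

Suppose $\kappa=0$. Then $e_1'C^d=p_de_1'$. Since $e_2'=e_1'C^{-1}$ and $e_3'=e_1'C^{-2}$, the matrix $C^d$ is scalar. This forces $R=1$, and then $\beta=0$ by (B.1), a contradiction. Therefore $\kappa\ne0$, and the geometric mean of $|\kappa|$ over the embeddings is at least one.

Fix an embedding and an eigenvalue $\omega$ with $|\omega|=R$. The row $(1,-\omega^{-2},-\omega^{-1})$ is a left eigenvector of $C$ for $\omega$. Applying it to $C^ke_1$ gives $R^k\le|a|+|b|$.

For $j\ge0$, $p_j$ is the complete homogeneous symmetric polynomial of degree $j$ in the three eigenvalues, so $|p_j|\le\binom{j+2}2R^j$. By (B.2),

$$|\kappa|R^k\le|p_{d-1}|+|p_{d-2}|\le2k^2R^d .$$

Taking geometric means yields $(3/2)^{(k-d)/33}\le2k^2$. Hence $2k-l=k-d\le82\ln(2k^2)$, contrary to the hypothesis. □
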